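# The Coordinatewise Minimax Rate for High Dimensional Censored Quantile Regression without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic effects on survival may be spread over many variants, whereas existing inference for high dimensional censored quantile regression requires most effects to vanish. We determine what can be learned about individual coefficients from $n$ subjects and $p$ predictors when no sparsity is assumed. The quantiles are linear on an interval of levels, and censoring may depend on all predictors but is negligible below that interval. We assume a well-conditioned sub-Gaussian design of unknown law, a Lipschitz coefficient path of bounded Euclidean norm, and positive Lipschitz conditional densities. For $p\ge n\log n$, the minimax error is of exact order
$$\min\Big\{1,\ \frac{\log(p/n)}{\log n}\Big\}.$$
A polynomial-time estimator attains this rate simultaneously over all predictors and levels, without variable selection. Uniformly consistent estimation in this class is therefore possible if and only if $p\le n^{1+o(1)}$. We also give a globally linear submodel with a known design in which uncensored data permit consistency whenever $p=o(n^2)$, while covariate-dependent censoring lowers the boundary to $n^{1+o(1)}$.

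## 1 Introduction

A genetic variant may act differently on patients with short and with long survival. Fei, Zheng, Hong and Li (2021) investigated such effects in a lung cancer cohort with 674 subjects and 2,011 predictors. Their analysis assumes that few predictors matter and that a selection step finds all of them. If survival is polygenic, however, many variants have effects that are undetectable individually and substantial in total.

Censored quantile regression (CQR) describes heterogeneous effects without a model for the censoring time (Portnoy, 2003; Peng and Huang, 2008). For $p>n$, Zheng, Peng and He (2018) and He, Pan, Tan and Zhou (2022) developed penalized estimators, and Fei et al. (2021) obtained inference by repeated splitting and selection. These works require sparsity. Exact or approximate sparsity also underlies debiased inference for complete data (Belloni, Chernozhukov and Kato, 2019; Giessing and Wang, 2023) and for fixed censoring (Hong, 2023). Fei et al. close their paper by asking what can be done when many predictors have small nonzero effects.

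More is known about dense mean regression. Dicker (2014) estimated the signal strength by moments, and Bradic, Fan and Zhu (2022) studied tests that exploit sparsity of the precision matrix. Chen, Liu and Mukherjee (2024) developed moment methods for generalized linear models with $p$ proportional to $n$, mainly under Gaussian designs. The closest results concern explained variance when the design covariance is unknown and well conditioned. Kong and Valiant (2018) estimated it from fewer than $p$ observations by polynomial approximation of the inverse covariance. Verzelen and Gassiat (2018) showed that consistency fails when $p\ge n^{1+a}$ for a fixed $a>0$. These arguments use a linear estimating equation or Gaussian identities. The CQR equation is nonlinear, has a discontinuous integrand, and links different quantile levels.

We answer the question of Fei et al. in the minimax sense. Our conditions, (A1)–(A4) below, are negligible early censoring, a well-conditioned sub-Gaussian design, positive Lipschitz densities, and a bounded Lipschitz coefficient path. There are three results.

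First, for $p\ge n\log n$, all coefficient functions can be estimated with maximal error $O\{\log(p/n)/\log n\}$. This error can vanish while $p/n\to\infty$, when even Gaussian linear regression has no uniformly consistent estimator in Euclidean norm.

Second, the rate cannot be improved, even for one coefficient at one level with a known design and no censoring. To our knowledge, both bounds are also new for ordinary quantile regression.

Third, we exhibit a globally linear submodel in which censoring alone creates the boundary $p=n^{1+o(1)}$.

Several ideas are borrowed. Pairing polynomial approximation with moment matching is standard in functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Unbiased estimation of multilinear terms appears in Robins, Li, Tchetgen and van der Vaart (2008) and in Koltchinskii and Li (2023), and our trees extend the path statistics of Kong and Valiant. Newton's method with progressively less smoothing is the Nash–Moser device (Moser, 1961). The lower bounds use hidden directions as in Diakonikolas, Kane and Stewart (2017) and oscillating perturbations as in Fan (1991). The main new step is to approximate the solution of the CQR equation to accuracy $\varepsilon$ by a polynomial in the data distribution of degree only $O(1/\varepsilon)$, whatever the dimension.

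Section 2 describes the method, Section 3 states the theory, and Section 4 treats confidence bands. Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Method

### 2.1 High dimensional censored quantile regression

Let $T$ be a survival time, $C\le\infty$ a censoring time, and $Z\in\mathbb R^p$ a covariate vector whose first entry is 1. Given $Z$, the variable $Y=\log T$ has a continuous distribution and is independent of $C$. We observe $n$ independent copies of $(X,\Delta,Z)$, where $X=\min(Y,\log C)$ and $\Delta=1\{T\le C\}$.

For fixed $0<\nu<\tau_U<1$, the conditional quantiles satisfy
$$Q_Y(\tau\mid Z)=Z^{\rm T}\beta^*(\tau),\qquad \tau\in[\nu,\tau_U].\tag{1}$$
As in He et al. (2022), linearity is required only on this interval. Put $H(u)=-\log(1-u)$. The population estimating function of Peng and Huang (2008), started at $\nu$, is
$$E\Big[Z\Big\{\Delta 1\{X\le Z^{\rm T}\beta(\tau)\}-\nu-\int_\nu^\tau 1\{X\ge Z^{\rm T}\beta(u)\}\,dH(u)\Big\}\Big].\tag{2}$$
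It vanishes at $\beta^*$ if there is no censoring below the $\nu$-th quantile. We solve this population equation approximately and symbolically, and then estimate the resulting expression without bias.

### 2.2 The tree moment estimator

A *tree moment* is a vector-valued functional of the data distribution, defined recursively. If $v_1,\dots,v_k$ are tree moments, with $k\ge0$, and $a$ is a known function with $|a|\le1$, then
$$v=E\Big[a(X,\Delta)\,Z\prod_{i=1}^k Z^{\rm T}v_i\Big]\tag{3}$$
is a tree moment. Its tree has a root labelled $a$, to which the trees of $v_1,\dots,v_k$ are attached.

A *formula* is a finite sum $\sum_i c_iv_i$ of tree moments with known coefficients. Given $\varepsilon\in(0,1/2]$ and $m\ge1$, it has *cost at most $m$* if each of its trees has at most $m$ vertices and
$$\sum_i\max(|c_i|,1)\le\varepsilon^{-m}.$$

Define
$$\bar p=\max(p,n\log n),\qquad r_n=\min\Big\{1,\frac{\log(\bar p/n)}{\log n}\Big\}.$$
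The procedure uses the constant $K$ of Section 3.1 and the constants $C_1,\varepsilon_*$ of Proposition 1.

1. Set $\varepsilon=48C_1r_n$. If $\varepsilon>\varepsilon_*$, return zero. Otherwise put $m=\lceil C_1/\varepsilon\rceil$, $M=\lceil1/\varepsilon\rceil$ and $\tau_l=\nu+l(\tau_U-\nu)/M$. Construct the formulas $b_0,\dots,b_M$ of Proposition 1. This step uses no data.

2. Form $B=\lceil32\log n\rceil$ disjoint groups of observations, each made of $m$ blocks of size $N=\lfloor n/(Bm)\rfloor$. Within each group:

   (i) for each tree, assign distinct blocks to its vertices;

   (ii) working from the leaves to the root, replace the expectation in (3) by the average over the assigned block;

   (iii) substitute these estimates into $b_0,\dots,b_M$.

3. Let $\hat\beta_j(\tau_l)$ be the median of the $B$ estimates of the $j$-th entry of $b_l$, truncated to $[-K,K]$. Extend $\hat\beta_j$ as a right-continuous step function.

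**Remark 1.** The vectors computed in Step 2 can have very large Euclidean errors. These errors create no bias, because (3) is multilinear and its arguments are estimated from disjoint blocks. Each fixed coordinate has small variance as long as $m\log(\bar p/n)$ is a small multiple of $\log n$. This restriction on $m$ determines the rate.

## 3 Theoretical Studies

### 3.1 Notation and regularity conditions

Write $\|\cdot\|$ for the Euclidean norm, and let
$$F(t\mid z)=P(X\le t\mid Z=z),\qquad G(t\mid z)=P(X\le t,\Delta=1\mid Z=z).$$
For a fixed $K\ge1$, let $\mathcal P$ be the class of laws as in Section 2.1 that satisfy the following conditions.

**(A1)** (*Early censoring*) $P\{\log C<Z^{\rm T}\beta^*(\nu)\}\le Kn^{-1/2}$.

**(A2)** (*Design*) For every unit vector $v$ and every $r\ge1$, $E(v^{\rm T}Z)^2\ge1/K$ and $(E|v^{\rm T}Z|^r)^{1/r}\le K\sqrt r$.

**(A3)** (*Densities*) For almost every $z$ and every $t=z^{\rm T}\beta^*(\tau)$ with $\tau\in[\nu,\tau_U]$, the functions $F$ and $G$ have densities $f$ and $g$ on $[t-1/K,t+1/K]$. Both $f(t\mid z)$ and $g(t\mid z)$ lie in $[1/K,K]$, and for $|x|\le1/K$,
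$$|f(t+x\mid z)-f(t\mid z)|+|g(t+x\mid z)-g(t\mid z)|\le K|x|.$$

**(A4)** (*Total effect*) $\|\beta^*(\tau)\|\le K$ and $\|\beta^*(\tau)-\beta^*(\tau')\|\le K|\tau-\tau'|$ on $[\nu,\tau_U]$.

Conditions (A1) and (A3) correspond to the conditions with the same labels in Fei et al. (2021). They require no continuity of the censoring law in $z$. Condition (A2) concerns all directions and is stronger than a sparse eigenvalue condition. It covers well-conditioned Gaussian designs and independent, standardized, uniformly bounded genotypes. Condition (A4) replaces sparsity. It allows a few large effects together with effects of order $p^{-1/2}$ for all other predictors.

Unless stated otherwise, the positive constants $c,C,n_0$ in bounds depend only on $(K,\nu,\tau_U)$ and may change between occurrences.

### 3.2 Theoretical properties

The first result is deterministic.

**Proposition 1** (Approximation by trees). *There are constants $C_1\ge1$ and $\varepsilon_*\in(0,1/2]$ with the following property. For $n^{-1/4}\le\varepsilon\le\varepsilon_*$, there are formulas $b_0,\dots,b_M$ of cost at most $C_1/\varepsilon$ such that, under every law in $\mathcal P$,*
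$$\max_l\|b_l-\beta^*(\tau_l)\|\le C\varepsilon.$$
*Their trees, labels and coefficients depend only on $(\varepsilon,K,\nu,\tau_U)$.*

**Theorem 1** (Upper bound). *Under (A1)–(A4), for $n\ge n_0$ and every $p$,*
$$\sup_{\tau\in[\nu,\tau_U]}\ \max_{1\le j\le p}|\hat\beta_j(\tau)-\beta_j^*(\tau)|\le Cr_n$$
*with probability at least $1-1/n$. The running time is polynomial in $n$ and $p$, if evaluating a vertex label counts as one operation.*

The labels are built from a fixed smoothing kernel and its derivatives. For the lower bounds we use the known design
$$Z=(1,D,V^{\rm T})^{\rm T},\qquad D\sim{\rm Bernoulli}(1/2),\quad V\sim N(0,I_{p-2}),\tag{4}$$
with $D$ and $V$ independent. Thus $\beta_2^*$ is the effect of $D$.

**Theorem 2** (Lower bound). *Let $K$ be sufficiently large, depending on $(\nu,\tau_U)$, and fix $\tau\in[\nu,\tau_U]$. There is a constant $C_0>1$ such that the following holds for $n\ge n_0$ and $p\ge C_0n$. The class $\mathcal P$ contains uncensored laws $P_{0,u}$ and $P_{1,u}$ with design (4), indexed by unit vectors $u\in\mathbb R^{p-2}$, for which:*

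*(a) $\beta_2^*\equiv0$ under $P_{0,u}$, while under $P_{1,u}$ the value $\beta_2^*(\tau)$ does not depend on $u$ and*
$$|\beta_2^*(\tau)|\ge c\min\{1,\log(p/n)/\log n\};$$

*(b) with $u$ uniform on the sphere, the mixtures $\int P_{0,u}^{\otimes n}du$ and $\int P_{1,u}^{\otimes n}du$ are within $C/n$ in total variation.*

**Corollary 1** (Minimax rate). *For $K$ and $\tau$ as in Theorem 2, $n\ge n_0$ and $p\ge n\log n$,*
$$cr_n\le\inf_{\tilde\beta}\sup_{\mathcal P}E|\tilde\beta_2(\tau)-\beta^*_2(\tau)|\le\inf_{\tilde\beta}\sup_{\mathcal P}E\sup_{\tau',j}|\tilde\beta_j(\tau')-\beta_j^*(\tau')|\le Cr_n.$$
*Along any sequence $p=p_n$, the last minimax risk tends to zero if and only if $\limsup\log p_n/\log n\le1$.*

The laws $P_{1,u}$ have nonlinear quantiles outside $[\nu,\tau_U]$. One may hope that linearity at every level, together with a known design, moves the boundary. Let $\mathcal G$ consist of the laws in $\mathcal P$ with design (4) and
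$$Y=\gamma^{\rm T}V+\xi,\qquad(\xi,D)\text{ independent of }V,\qquad E\xi^4\le K.$$
In this submodel, (1) holds for all $\tau\in(0,1)$.

**Theorem 3** (The effect of censoring). *Fix $\tau\in(\nu,\tau_U]$, and let $K$ be sufficiently large, depending on $(\nu,\tau,\tau_U)$.*

*(a) Over the uncensored laws in $\mathcal G$, $\beta_2^*(\tau)$ has a uniformly consistent estimator whenever $p=o(n^2)$.*

*(b) Over all of $\mathcal G$, it has one if and only if $\limsup\log p/\log n\le1$.*

## 4 Simultaneous Confidence Bands

With the constant of Theorem 1, the bands $\hat\beta_j(\tau)\pm Cr_n$ cover all $p$ coefficient functions with probability at least $1-1/n$, uniformly over $\mathcal P$. Reporting the pairs $(j,\tau)$ whose band excludes zero therefore gives familywise error at most $1/n$. On the coverage event, every effect larger than $2Cr_n$ is reported. The order of this width is optimal.

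**Corollary 2.** *Under the conditions of Corollary 1, fix $\alpha\in(0,1/2)$. Every interval for $\beta_2^*(\tau)$ with coverage at least $1-\alpha$ over $\mathcal P$ has maximal expected length at least $c(1-2\alpha-C/n)r_n$. Every level-$\alpha$ test of $\beta_2^*(\tau)=0$ has power at most $\alpha+C/n$ at some law in $\mathcal P$ with $|\beta_2^*(\tau)|\ge cr_n$.*

## 5 Conclusions

Under (A1)–(A4), individual quantile effects can be learned without sparsity exactly when $p\le n^{1+o(1)}$. Once $p\ge C_0n$, however, the worst-case error is at least of order $1/\log n$. Root-$n$ inference of the kind sought by Fei et al. (2021) must then rest on further structure.

The results concern rates. Our constants are large and the procedure requires a value for $K$, so we make no claim about its performance at the sample sizes of current cohorts. For $C_0n\le p<n\log n$, the two bounds differ by a factor of order at most $\log\log n$. Under global linearity we have found the consistency boundary, but not the exact rate. Finally, the lower bounds use Gaussian predictors, and we have not proved versions for bounded genotypes.

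## Appendix: Proofs

### A.1 The smoothed equation

Fix $\varepsilon\in[n^{-1/4},1/2]$ and put $H_l=H(\tau_{l+1})-H(\tau_l)$, so that $\sum_lH_l\le C$. For an array $b=(b_0,\dots,b_M)$ of vectors, let $\|b\|=\max_l\|b_l\|$. Operators on arrays carry the induced norm. Write $\beta_l=\beta^*(\tau_l)$.

Let $\psi$ be an even Schwartz probability density with Fourier transform supported in $[-1,1]$. One example is the normalized square of the inverse transform of a smooth even bump on $[-1/2,1/2]$. Let $\Psi$ be its distribution function. By Fourier inversion, $\Psi$ and all its derivatives are bounded by 1.

For $0<h\le1$, abbreviate $\Psi_l=\Psi\{(Z^{\rm T}b_l-X)/h\}$, and define $\psi_l$ in the same way. Set
$$u_h(b)_l=E\Big[Z\Big\{\Delta\Psi_l-\nu-\sum_{r<l}H_r(1-\Psi_r)\Big\}\Big],$$
$$\{J_h(b)v\}_l=h^{-1}E\Big[Z\Big\{\Delta\psi_lZ^{\rm T}v_l+\sum_{r<l}H_r\psi_rZ^{\rm T}v_r\Big\}\Big],$$
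$$(Jv)_l=E[ZZ^{\rm T}g(Z^{\rm T}\beta_l\mid Z)]v_l+\sum_{r<l}H_rE[ZZ^{\rm T}f(Z^{\rm T}\beta_r\mid Z)]v_r.$$

**Lemma 1.** *Let $\delta=b-\beta$ and $x_l=\|\delta_l\|$.*

*(a) $\|u_h(b)-J\delta\|\le C(\|\delta\|^2+h^2+\varepsilon)$ and $\|J_h(b)-J\|\le C(\|\delta\|^2+h^2)/h$.*

*(b) There are constants $\eta,\vartheta>0$ and a norm with $c\|\cdot\|\le\|\cdot\|_*\le\|\cdot\|$ such that $\|I-\eta J\|_*\le1-2\vartheta$.*

*(c) There is a constant $\eta'>0$ such that*
$$\|\delta_l-\eta'u_h(b)_l\|\le x_l-c(x_l\wedge1)+C\sum_{r<l}H_r(x_r\wedge1)+C(h+\varepsilon).$$

*Proof.* By (A2), $\|E[ZW]\|\le C\|W\|_{L^2}$ for any scalar random variable $W$. Suppress $z$, and let $t=z^{\rm T}\beta^*(\tau)$. By (A3) and the boundedness of $G$, for every real $x$,
$$|G(t+x)-G(t)-g(t)x|\le Cx^2,\qquad|G(t+x)-G(t)|\le C(|x|\wedge1).\tag{5}$$
The same bounds hold for $F$ and $f$.

Conditional independence and continuity of $Y$ give
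$$G(z^{\rm T}\beta_l)-G(z^{\rm T}\beta_0)=\int_\nu^{\tau_l}[1-F\{z^{\rm T}\beta^*(u)\}]\,dH(u).$$
Also, $0\le\nu-G(z^{\rm T}\beta_0)\le P(\log C<z^{\rm T}\beta_0\mid z)$. Hence (A1), (A4) and (5) imply
$$\Big\|E\Big[Z\Big\{G(Z^{\rm T}\beta_l\mid Z)-\nu-\sum_{r<l}H_r\{1-F(Z^{\rm T}\beta_r\mid Z)\}\Big\}\Big]\Big\|\le C\varepsilon.\tag{6}$$

(a) With $t=z^{\rm T}\beta_l$ and $x=z^{\rm T}\delta_l$, (5) gives
$$E(\Delta\Psi_l\mid z)=\int G(t+x-hy)\psi(y)\,dy=G(t)+g(t)x+O(x^2+h^2),$$
$$h^{-1}E(\Delta\psi_l\mid z)=h^{-1}\int G(t+x-hy)\psi'(y)\,dy=g(t)+O\{(x^2+h^2)/h\}.$$
Here we used $\int y\psi=\int\psi'=0$ and $\int y\psi'=-1$. Without the factor $\Delta$, the same expansions hold with $F$ and $f$. Now apply (6) and the fourth moment bound in (A2).

(b) The matrices defining $J$ have eigenvalues in $[K^{-2},2K^3]$. Take $\eta=1/(2K^3)$, $\lambda=4K^5$ and $\|v\|_*=\max_le^{-\lambda H(\tau_l)}\|v_l\|$. Since $\sum_{r<l}H_re^{\lambda H(\tau_r)}\le e^{\lambda H(\tau_l)}/\lambda$,
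$$\|I-\eta J\|_*\le1-\eta K^{-2}+2\eta K^3/\lambda=1-\eta K^{-2}/2.$$

(c) Let $[x]$ denote $x$ truncated to $[-1,1]$. By monotonicity and (A3), $G(t+x)-G(t)$ lies between $c[x]$ and $C[x]$. These bounds are Lipschitz in $x$, so
$$E(\Delta\Psi_l\mid z)=G(t)+\alpha(z)[x]+O(h),\qquad c\le\alpha(z)\le C.$$
Put $A=E\{Z\alpha(Z)[Z^{\rm T}\delta_l]\}$. By (5) and (6),
$$\|u_h(b)_l-A\|\le C\sum_{r<l}H_r(x_r\wedge1)+C(h+\varepsilon).$$
We have $\|A\|\le C(x_l\wedge1)$. The Paley–Zygmund inequality and (A2) give $P(|Z^{\rm T}\delta_l|\ge cx_l)\ge c$, so $\delta_l^{\rm T}A\ge cx_l(x_l\wedge1)$. For a small constant $\eta'$, expanding the square yields $\|\delta_l-\eta'A\|\le x_l-c(x_l\wedge1)$. ∎

### A.2 Polynomial approximation on several scales

Two rules for costs follow from the definition and multilinearity.

- Substituting formulas of costs $m_1,\dots,m_k$ into (3) gives cost at most $1+\sum_im_i$.
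- A linear combination of at most $\varepsilon^{-s}$ formulas of cost $m$, with coefficients bounded by $\varepsilon^{-s'}$, has cost at most $m+s+s'$, for $s,s'\ge0$.

The next lemma assigns a high polynomial degree only to the large components of its argument.

**Lemma 2.** *Let $b=d^0+\dots+d^k$, where $d^j$ is an array of formulas of cost at most $m_j$ and $\|d^j\|\le\rho_j$. For $h\in[\varepsilon,1]$ and a tolerance $\sigma\in(0,1]$, put*
$$D_j=\big\lceil120K^22^j\rho_j^2h^{-2}+j+2+\log_2(1/\sigma)\big\rceil.$$
*There are an array of formulas $\tilde u$ and a linear operator $\tilde J$ such that*
$$\|\tilde u-u_h(b)\|\le C\sigma,\qquad\|\tilde J-J_h(b)\|\le C\sigma/h.$$
*The cost of $\tilde u$ is at most $C\sum_jD_jm_j$. Applying $I-\eta\tilde J$ to an array of formulas increases its cost by at most $C\sum_jD_jm_j$.*

*Proof.* Let $\varphi$ be $\Psi$ or $\psi$, and put $t_j=Z^{\rm T}d^j_l/h$. In $u_h$ and $J_h$, replace $\varphi(\sum_jt_j-X/h)$ by
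$$\sum_{\alpha:\,0\le\alpha_j<D_j}\varphi^{(\alpha_0+\dots+\alpha_k)}(-X/h)\prod_j\frac{t_j^{\alpha_j}}{\alpha_j!}.\tag{7}$$
This applies the operator $\prod_j(I-\mathcal R_j)$, where $\mathcal R_j$ takes the Taylor remainder of order $D_j$ in $t_j$. Expand the product and use the integral form of the remainder. The error is at most
$$\sum_{S\ne\emptyset}\prod_{j\in S}R_j,\qquad R_j=|t_j|^{D_j}/D_j!,$$
where $S$ ranges over subsets of $\{0,\dots,k\}$.

Let $q_j=2^{j+2}$. By (A2), the inequality $D!\ge(D/e)^D$, and $16e^2<120$,
$$\|R_j\|_{L^{q_j}}\le\Big(\frac{eK\rho_j\sqrt{q_j}}{h\sqrt{D_j}}\Big)^{D_j}\le2^{-D_j}\le2^{-j-2}\sigma.$$
Since $\sum_j1/q_j\le1/2$, Hölder's inequality bounds the $L^2$ error by $\prod_j(1+2^{-j-2}\sigma)-1\le\sigma$. Both error bounds follow from (A2).

Expression (7) has at most $\varepsilon^{-\sum D_j}$ terms, and the power of $1/h$ in each is at most $\varepsilon^{-\sum D_j}$. The derivatives of $\varphi$, possibly multiplied by $\Delta$, serve as vertex labels. Each term contains $d^j_l$ fewer than $D_j$ times, and a term of $\tilde J$ contains its argument once. Summation over levels adds only a constant to the cost. The two cost rules finish the proof. ∎

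### A.3 Proof of Proposition 1

*Step 1: constant accuracy at constant cost.* Fix an integer $L$, and suppose $\varepsilon\le1/L$. Starting from zero, iterate
$$b^{(i+1)}=b^{(i)}-\eta'\tilde u(b^{(i)}),\qquad i<L.$$
Here $\tilde u$ comes from Lemma 2 with $k=0$, $h=\sigma=1/L$, and a constant $\rho_0$ chosen below.

Put $x_l^i=\|b_l^{(i)}-\beta_l\|$ and $s_l^i=\sum_{i'<i}(x_l^{i'}\wedge1)$. If all iterates before the $i$-th have norm at most $\rho_0$, summing Lemma 1(c) gives
$$x_l^i+cs_l^i\le C+C\sum_{r<l}H_rs_r^i.$$
The discrete Gronwall inequality in $l$ gives $x_l^i+s_l^i\le C_2$, where $C_2\ge1$ depends on neither $L$ nor $\rho_0$. With $\rho_0=K+C_2$, this bound holds for all $i\le L$ by induction.

Since $x_l^i\le C_2(x_l^i\wedge1)$, the average of the first $L$ iterates is within $C_2^2/L$ of $\beta$. Its cost is bounded in terms of $(L,K,\nu,\tau_U)$.

*Step 2: Newton iterations.* Let $\bar\varepsilon\le1/2$ be a small constant, and suppose $\varepsilon\le\bar\varepsilon^{3/2}$. Choose $\varepsilon_0\in(\bar\varepsilon^{3/2},\bar\varepsilon]$ so that the sequence $\varepsilon_{k+1}=\varepsilon_k^{3/2}$ equals $\varepsilon$ at some index $k_*\ge1$. If $\varepsilon_*$ is small enough, Step 1 gives an array $b^0$ of bounded cost with $\|b^0-\beta\|\le\varepsilon_0$.

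Suppose that $k<k_*$ and that $b^0,\dots,b^k$ satisfy
$$\|b^j-\beta\|\le\varepsilon_j^{5/6}.\tag{8}$$
Write $b^k=\sum_{j\le k}d^j$, with $d^0=b^0$ and $d^j=b^j-b^{j-1}$. Their norms are at most $\rho_0=K+1$ and $\rho_j=2\varepsilon_{j-1}^{5/6}$.

Apply Lemma 2 twice, with tolerance $\varepsilon_{k+1}$. Obtain $\tilde u$ with $h=\varepsilon_{k+1}^{1/2}$ and $\tilde J$ with $h=\varepsilon_k^{2/3}$. With $\delta=b^k-\beta$, Lemma 1(a) gives
$$\|\tilde J-J\|\le C\varepsilon_k^{2/3},\qquad\|\tilde u-\tilde J\delta\|\le C\varepsilon_{k+1}.$$
For small $\bar\varepsilon$, Lemma 1(b) gives $\|I-\eta\tilde J\|_*\le1-\vartheta$. Put $\ell_k=\log(1/\varepsilon_k)$ and $i_k=\lceil\ell_k/\vartheta\rceil$, and define
$$\mathcal N=\eta\sum_{i<i_k}(I-\eta\tilde J)^i,\qquad d^{k+1}=-\mathcal N\tilde u,\qquad b^{k+1}=b^k+d^{k+1}.$$
Then $\|\mathcal N\|\le C$, and
$$b^{k+1}-\beta=(I-\eta\tilde J)^{i_k}\delta-\mathcal N(\tilde u-\tilde J\delta).$$
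Hence $\|b^{k+1}-\beta\|\le C_3\varepsilon_{k+1}$, where $C_3$ does not depend on $k$ or $\bar\varepsilon$. Taking $C_3\bar\varepsilon^{1/6}\le1$ propagates (8). The final array $b^{k_*}$ has error at most $C_3\varepsilon$.

*Step 3: the cost.* Let $m_j$ be the cost bound obtained for $d^j$, and put
$$S_k=\sum_{j\le k}2^j\rho_j^2m_j,\qquad T_k=\sum_{j\le k}m_j,\qquad U_k=S_k+\varepsilon_k^{5/4}T_k.$$
Since $k\le C\ell_k$, each application of Lemma 2 has $\sum_jD_jm_j\le C(S_kh^{-2}+\ell_kT_k)$. Each of the $i_k$ operator applications adds to the cost, so
$$m_{k+1}\le C\big(S_k\varepsilon_{k+1}^{-1}+\ell_kS_k\varepsilon_k^{-4/3}+\ell_k^2T_k\big)\le CU_k/\varepsilon_{k+1}.$$
It follows that
$$U_{k+1}\le U_k+\big(2^{k+3}\varepsilon_k^{5/3}+\varepsilon_{k+1}^{5/4}\big)m_{k+1}\le U_k\big(1+C2^k\varepsilon_k^{1/6}\big).$$
The series $\sum_k2^k\varepsilon_k^{1/6}$ is bounded because $\varepsilon_k\le2^{-(3/2)^k}$. Thus $U_k\le C$ and $m_k\le C/\varepsilon_k$. The sum $b^{k_*}=\sum_jd^j$ therefore has cost at most $C_1/\varepsilon$. No choice in the construction depends on the unknown law. ∎

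### A.4 Proof of Theorem 1

**Lemma 3.** *Let $v$ be a tree moment with $s\le m$ vertices, and let $\hat v$ be its estimate from one group. Put $\Theta=2K^2m(1+p/N)$. Then, for every unit vector $w$,*
$$E\hat v=v,\qquad E\|\hat v\|^2\le\Theta^{2s-1},\qquad{\rm Var}(w^{\rm T}\hat v)\le s\Theta^{2s-1}/N.$$

*Proof.* We use induction on $s$. Let the root have $k\ge0$ subtrees, of sizes $s_i$, with $\sum_is_i=s-1$. Their estimates $\hat v_i$ are independent of one another and of the root's block, so multilinearity gives unbiasedness.

Put $\Gamma=2K^2m$. By Hölder's inequality and (A2), fixed vectors $x_0,\dots,x_k$ satisfy
$$E\prod_{i=0}^k(Z^{\rm T}x_i)^2\le\Gamma^{k+1}\prod_{i=0}^k\|x_i\|^2.\tag{9}$$
Let $A=\Gamma^{k+1}\prod_i\|\hat v_i\|^2$. Given the $\hat v_i$, the mean of $\hat v$ has squared norm at most $A$, and the variance in any unit direction is at most $A/N$. Therefore
$$E\|\hat v\|^2\le(1+p/N)EA\le\Theta^{k+1+\sum_i(2s_i-1)}=\Theta^{2s-1}.$$

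The conditional mean of $w^{\rm T}\hat v$ is linear in each $\hat v_i$. By (9), its coefficient vector has squared norm at most $\Gamma^{k+1}\prod_{i'\ne i}\|\hat v_{i'}\|^2$. The Efron–Stein inequality and the induction hypothesis bound the variance of this conditional mean by $\sum_is_i\Theta^{2s-1}/N$. Adding $EA/N$ completes the proof. ∎

If $\varepsilon>\varepsilon_*$, the zero estimator has error at most $K\le Cr_n$. Otherwise $r_n<1$, so $\bar p/n=n^{r_n}$ and $p\le n^2$. For large $n$,
$$\varepsilon^{-1}\le\log n,\qquad m\le\frac1{24r_n}\le\log n,\qquad N\ge\frac{cn}{\log^2n}.$$
Since $\bar p/n\ge\log n$, we have $\Theta/\varepsilon\le C(\bar p/n)\log^4n\le(\bar p/n)^6$. Hence $(\Theta/\varepsilon)^m\le n^{1/4}$.

By Lemma 3 and Minkowski's inequality, each group estimates each coordinate of $b_l$ without bias and with standard deviation at most
$$(\Theta/\varepsilon)^m\sqrt{m/N}\le Cn^{-1/4}\log^{3/2}n\le\varepsilon/2.$$
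By the inequalities of Chebyshev and Hoeffding, the median errs by more than $\varepsilon$ with probability at most $e^{-B/8}\le n^{-4}$. There are at most $n^3$ pairs $(j,l)$. A union bound, Proposition 1 and (A4) give the stated error bound.

Each level has at most $\varepsilon^{-m}\le n^{1/4}$ trees, and evaluating a tree on all groups takes $O(np)$ operations. The symbolic construction takes $\varepsilon^{-O(m)}=n^{O(1)}$ operations. ∎

### A.5 A comparison lemma

Let $\phi$ be the standard normal density. For $i=0,1$, let $\pi_i(t,\delta\mid D,w)$ be conditional densities for $(X,\Delta)$. Let $P_{i,u}$ be the law of the observation with design (4) and conditional density $\pi_i(\cdot\mid D,u^{\rm T}V)$.

**Lemma 4.** *Suppose that $\pi_i(t,\delta\mid D,w)\le K_1e^{-|t-w|}$ and that, for all $(t,\delta,D)$,*
$$\int w^j(\pi_1-\pi_0)(t,\delta\mid D,w)\,\phi(w)\,dw=0,\qquad0\le j<L.\tag{10}$$
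*If $p\ge C_0n$ and $L\ge16\log n/\log(p/n)$, then the mixtures $\int P_{i,u}^{\otimes n}du$ are within $C/n$ in total variation. Here $C_0$ and $C$ depend only on $K_1$.*

*Proof.* Use the reference law under which $Z$ follows (4), $X$ is standard Cauchy, $\Delta$ is Bernoulli$(1/2)$, and the three are independent. Write $E_\circ$ for expectation under this law or its products. The likelihood ratios $k_{i,u}$ of $P_{i,u}$ satisfy $E_\circ k_{i,u}^2\le K_2$, with $K_2\ge1$ depending only on $K_1$.

For orthonormal Hermite polynomials, $E\{h_j(u^{\rm T}V)h_{j'}(u'^{\rm T}V)\}=1\{j=j'\}(u^{\rm T}u')^j$. By (10), the expansion of $k_{1,u}-k_{0,u}$ in $u^{\rm T}V$ starts at degree $L$. Hence
$$|E_\circ\{(k_{1,u}-k_{0,u})(k_{1,u'}-k_{0,u'})\}|\le4K_2|u^{\rm T}u'|^L.$$

Change the observations from $P_{0,u}$ to $P_{1,u}$ one at a time. At a given step, let $A_u$ be the product of the likelihood ratios of the other $n-1$ observations. By Cauchy–Schwarz in the changed observation, the total variation distance for this step is at most
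$$\sqrt{K_2}\,E_\circ\Big[\Big(\iint A_uA_{u'}|u^{\rm T}u'|^L\,du\,du'\Big)^{1/2}\Big].$$

Split the integral at $|u^{\rm T}u'|=x:=(n/p)^{1/4}$. We have $E_\circ A_u=1$ and $E_\circ A_uA_{u'}\le K_2^n$. The spherical cap bound gives $P(|u^{\rm T}u'|>x)\le2e^{-(p-2)x^2/2}$. The last display is therefore at most
$$\sqrt{K_2}\Big[x^{L/2}+\big\{2K_2^ne^{-(p-2)x^2/2}\big\}^{1/2}\Big]\le\sqrt{K_2}\,(n^{-2}+\sqrt2e^{-n}),$$
provided $p/n\ge16(2+\log K_2)^2$. Summing over the $n$ steps proves the lemma. ∎

### A.6 Proofs of Theorem 2 and the corollaries

Put $L=\lceil16\log n/\log(p/n)\rceil$. Let $F_0$, $f_0$ and $q_0$ be the distribution function, density and quantile function of $N(0,2)$. Set $x_*=q_0(\tau)$ and $\mathcal I=[q_0(\nu)-2,q_0(\tau_U)+2]$. Fix a smooth $\kappa:\mathbb R\to[0,1]$ that vanishes on $\mathcal I$ and equals 1 outside a bounded interval.

We perturb $F_0$ at a frequency $\omega$ of order $\sqrt L$, and cancel the low order moments by a correction outside $\mathcal I$.

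*Step 1: two polynomial inequalities.* For real polynomials $Q$ of degree less than $L$, put $\|Q\|^2=\int Q(y)^2e^{-2y^2}dy$. We claim that
$$|Q(\zeta)|\le C^Le^{|\zeta|^2/4}\|Q\|\quad(\zeta\in\mathbb C),\tag{11}$$
$$\int Q(y)^2\kappa(y+t/2)e^{-2y^2}dy\ge C^{-L}\|Q\|^2\quad(t\in\mathbb R).\tag{12}$$

Up to a constant factor, the functions $h_j(2y)$ are orthonormal for this norm. Apply Cauchy's estimate, on the circle of radius $\sqrt j$, to $\sum_jh_j(x)s^j/\sqrt{j!}=e^{sx-s^2/2}$. This gives
$$|h_j(2\zeta)|\le e^{2\sqrt j|\zeta|+j/2}\le e^{9j/2+|\zeta|^2/4},$$
and (11) follows.

For (12), note that $\kappa(y+t/2)=1$ outside an interval $I_t$ of fixed length. Let $I_t'$ be the adjacent unit interval, on the left if the midpoint of $I_t$ is nonnegative and on the right otherwise. Then $\sup_{I_t}e^{-2y^2}\le C\inf_{I_t'}e^{-2y^2}$. Expansion in Legendre polynomials on $I_t'$ gives $\sup_{I_t}Q^2\le C^L\int_{I_t'}Q^2$. These two bounds prove (12).

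*Step 2: the correction.* Let $\omega\ge1$. By (12), there is a unique polynomial $R_t$ of degree less than $L$ such that, for all such $Q$,
$$\int Q(y)R_t(y)\kappa(y+t/2)e^{-2y^2}dy=\int Q(y)\cos\{\omega(y+t/2-x_*)\}e^{-y^2}dy.\tag{13}$$
Shifting the contour and using (11),
$$\Big|\int Q(y)e^{i\omega y-y^2}dy\Big|=e^{-\omega^2/4}\Big|\int Q(y+i\omega/2)e^{-y^2}dy\Big|\le C^Le^{-3\omega^2/16}\|Q\|.$$
In an orthonormal basis, the matrix on the left of (13) has inverse of norm at most $C^L$ and $t$-derivative of norm at most $C$. Thus
$$\|R_t\|+\|\partial_tR_t\|\le\omega C^Le^{-3\omega^2/16}.$$

Write $y=x-t/2$ and $\Xi(x,t)=\kappa(x)e^{-y^2}R_t(y)$. Take $\omega^2=C_4L$ with $C_4$ large. By (11), and Cauchy's estimate for $R_t'$, the function $\Xi$ and its first partial derivatives are bounded by 1 on $\mathbb R^2$.

*Step 3: the laws.* With $\theta=c_1/\omega^2$, define
$$A(x,t)=\theta e^{-x^2/2}\big[\cos\{\omega(x-x_*)\}-\Xi(x,t)\big].$$
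There is no censoring. Given $D$ and $u^{\rm T}V=w$, let $Y$ have distribution function
$$t\mapsto F_0(t-w)+iD\,A(t-w,t)$$
under $P_{i,u}$, $i=0,1$. For a small constant $c_1$,
$$|(\partial_x+\partial_t)A|\le C\theta\omega(1+|x|)e^{-x^2/2}\le f_0(x)/2.$$
Also, $A\to0$ uniformly in $t$ as $|x|\to\infty$. These are therefore distribution functions, with densities between $f_0(t-w)/2$ and $3f_0(t-w)/2$.

For $x=t-w\in\mathcal I$, the perturbed distribution function equals
$$F_1(x)=F_0(x)+\theta e^{-x^2/2}\cos\{\omega(x-x_*)\},$$
which depends on $x$ alone. For small $c_1$, its inverse $q_1$ maps $[\nu,\tau_U]$ into $[q_0(\nu)-1,q_0(\tau_U)+1]$. So (1) holds with
$$\beta^*=(q_0,\ i(q_1-q_0),\ u^{\rm T})^{\rm T}.$$
Because $\theta\omega^2=c_1$, the function $F_1''$ is uniformly bounded on $\mathcal I$. Hence (A1)–(A4) hold for a large $K$.

Moreover, $F_1(x_*)-\tau=\theta e^{-x_*^2/2}$. Since $F_1'$ is bounded, $|q_1(\tau)-q_0(\tau)|\ge c\theta\ge c/L$. This proves (a).

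*Step 4: matching moments.* With $x=t-w$ and $y=t/2-w$,
$$\phi(w)e^{-x^2/2}=(2\pi)^{-1/2}e^{-t^2/4}e^{-y^2}.$$
Thus (13) says that $\int w^jA(t-w,t)\phi(w)\,dw=0$ for all $t$ and all $j<L$. Differentiation in $t$ gives (10), and Lemma 4 proves (b). ∎

*Proof of Corollary 1.* The upper bound follows from Theorem 1, because the error of the truncated estimator never exceeds $2K$. By Theorem 2(b), every test between the two mixtures has error probabilities summing to at least $1-C/n$. An estimator defines a test by choosing the nearer of the two values of $\beta_2^*(\tau)$, which gives the lower bound. Finally, $r_n\to0$ exactly when $\limsup\log p/\log n\le1$. Otherwise $p\ge n^{1+a}$ along a subsequence for some $a>0$, and the lower bound applies there. ∎

*Proof of Corollary 2.* Under the null mixture, a valid interval contains both values of $\beta_2^*(\tau)$ with probability at least $1-2\alpha-C/n$. A level-$\alpha$ test has average power at most $\alpha+C/n$ over the laws $P_{1,u}$. ∎

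### A.7 Proof of Theorem 3

(a) Since $E(YV)=\gamma$, the statistic
$$\frac1{n(n-1)}\sum_{i\ne j}Y_iY_jV_i^{\rm T}V_j$$
is unbiased for $\sigma^2=\|\gamma\|^2$. We have $E(YV^{\rm T}\gamma)^2\le C$ and $E(Y_1Y_2V_1^{\rm T}V_2)^2\le Cp$, so its variance is at most $C(1/n+p/n^2)$.

Let $\mu_d$ be the law of $\xi$ given $D=d$. The empirical law of $Y$ in group $d$ estimates $\mu_d*N(0,\sigma^2)$ uniformly consistently in the Lévy metric.

The triples $(\mu_0,\mu_1,\sigma^2)$ with fourth moments at most $2K$ and $\sigma\le K$ form a compact set. On it, the map
$$(\mu_0,\mu_1,\sigma^2)\mapsto\big(\mu_0*N(0,\sigma^2),\ \mu_1*N(0,\sigma^2),\ \sigma^2\big)$$
is continuous. It is injective because Gaussian characteristic functions have no zeros, so its inverse is uniformly continuous. A minimum distance estimator is therefore uniformly consistent for $(\mu_0,\mu_1)$. By (A3), its $\tau$-th quantiles are uniformly consistent too, and their difference estimates $\beta_2^*(\tau)$.

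(b) Sufficiency follows from Theorem 1. For necessity, suppose $p\ge n^{1+a}$ along a subsequence, and fix $L=\lceil16/a\rceil$. Write $w=u^{\rm T}V$ and $x=t-w$.

*The null laws.* Let $Y=w+\xi$, where $\xi$ has hazard $\lambda(x)=e^x$ and hence quantile function $q(\cdot)=\log H(\cdot)$. Choose a compact interval $I\subset(q(\nu),\infty)$ with $q(\tau)$ in its interior. Let $\log C$ have conditional hazard $\mu(x)$, where $\mu\ge0$ is smooth, compactly supported in $(q(\nu),\infty)$, and equal to 1 on $I$. Then
$$P(X>t\mid Z)=S(x):=\exp\Big\{-\int_{-\infty}^x(\lambda+\mu)\Big\}.$$

*A compensating function.* Take disjoint closed intervals $I_-<I_0<I_+$ of positive length inside $I$, with $q(\tau)$ interior to $I_0$. Let $\chi\ge0$ be smooth and supported in $I_0$, with $\chi\{q(\tau)\}>0$.

The $2L$ functions $x^j$ and $x^je^x$, $j<L$, are linearly independent on every interval. Hence there are smooth functions $\zeta_k^\pm$, supported in $I_\pm$, such that
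$$\int x^j\zeta_k^\pm(x)\,dx=0,\qquad\int x^j\lambda(x)\zeta_k^\pm(x)\,dx=1\{j=k\},\qquad j,k<L.$$
Let $\varrho$ be smooth, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. Put
$$a_k(t)=\int x^k\chi(x)S(x)\phi(t-x)\,dx,$$
$$\Omega(x,t)=-\sum_{k<L}\frac{a_k(t)}{\phi(t-x)}\big[\varrho(t)\zeta_k^+(x)+\{1-\varrho(t)\}\zeta_k^-(x)\big].$$

For $x'\in I_0$,
$$\phi(t-x')/\phi(t-x)=\exp\{t(x'-x)+(x^2-x'^2)/2\}.$$
This ratio decays exponentially as $t\to\infty$ when $x\in I_+$, and as $t\to-\infty$ when $x\in I_-$. So $\Omega$ and its derivatives of order at most two are bounded. By construction, for all $t$ and all $j<L$,
$$\int x^j\Omega\,\phi(t-x)\,dx=0,\qquad\int x^j(\chi S+\lambda\Omega)\,\phi(t-x)\,dx=0.\tag{14}$$

*The alternative laws.* Leave the group $D=0$ unchanged. For $D=1$, give $\xi$ the hazard $\lambda+\theta\chi$. Let $\log C$ be independent of $Y$ given $Z$, with hazard
$$-\frac d{dt}\log\{S(t-w)+\theta\Omega(t-w,t)\}-(\lambda+\theta\chi)(t-w).$$
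This equals $\mu(x)$ for $x\notin I$ and $1+O(\theta)$ for $x\in I$, uniformly in $w$. It is nonnegative for a small $\theta>0$ that depends on $L$ but not on $n$ or $p$.

The conditional survival function of $X$ is now $S+\theta\Omega$. No censoring occurs below the $\nu$-th quantile. For small $\theta$, the densities and their derivatives are uniformly close to those of the null laws, so both families lie in $\mathcal G$. Since $\int_{-\infty}^{q(\tau)}\chi>0$, the alternative value of $\beta_2^*(\tau)$ is a nonzero constant, while the null value is zero.

Because $\chi\Omega=0$, the density of an uncensored observation changes by $\theta(\chi S+\lambda\Omega)$. The total density of $X$ changes by $-\theta\,d\Omega(t-w,t)/dt$. For fixed $t$, polynomials in $x$ are polynomials in $w$ of the same degree. Thus (14) and differentiation in $t$ give (10) for both values of $\Delta$.

By Lemma 4, the total variation distance between the two mixtures tends to zero along the subsequence. Uniformly consistent estimation is therefore impossible. ∎
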